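# Settling time of the analog LASSO network at low noise

Claude

*Autonomous unpublished manuscript*

**Abstract** The LASSO–LPNN of Wang, Lee, Feng and Leung is an analog network for the $l_1$-constrained least squares problem (LASSO). This paper proves a lower bound on its settling time. We start the network from rest on a $k$-sparse signal of length $n$ whose nonzero magnitudes lie in a fixed range, and we set the constraint radius to the $l_1$-norm of the signal. The matrix has a small restricted isometry constant, and the noise is Gaussian with variance $\sigma^2$. If $\ell=\log(n/k)$ is large and $\sigma\sqrt\ell$ is small, then, except with probability exponentially small in $k$, the network remains unsettled for a time at least $c/(\sigma\sqrt\ell)$. If the LASSO solution is unique and $\sigma$ is sufficiently small for the given instance, the network does converge to that solution, and this order for the unsettled time is exact. During the delay the output is closer to the signal than the LASSO solution is. With $Ck\ell^2$ random measurements, its squared error stays of order $k\sigma^2$ over an explicit time window, whereas that of the LASSO solution is of order $k\sigma^2\ell$.

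**Keywords** Analog neural network · LPNN · LASSO · Settling time · Restricted isometry

## 1 Introduction

Analog neural networks are used in optimization because a circuit may settle quickly. The Lagrange programming neural network (LPNN) [1] treats smooth constrained problems. The locally competitive algorithm (LCA) [2] treats an $l_1$ penalty by giving each neuron a hidden state.

Wang, Lee, Feng and Leung [3] combined the two into the LASSO–LPNN. They showed that an equilibrium with a positive multiplier solves the constrained LASSO and, under a rank condition, is locally asymptotically stable. In their simulations the network reproduces the mean squared error of digital solvers, but it needs 150–400 time units to settle. A local analysis does not say whether the optimum is reached from rest, or how long this takes.

More is known about related models. Feng et al. [4] gave local results for two other LPNN models. A later network for basis pursuit, with different dynamics, is globally stable [5]. Balavoine, Rozell and Romberg [6] bounded the convergence time of the LCA under the restricted isometry property when its threshold is not too small. Other differential equations for the LASSO are designed to converge in fixed time [7]. None of these results applies to the network of [3].

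The closest work in spirit is that of Osher et al. [8] on Bregman flows. If its multiplier is frozen at zero, the LASSO–LPNN becomes a linearized Bregman flow. Under an irrepresentable condition, and a damping condition in the linearized case, they show that such flows select no wrong variable before a time of order $1/(\sigma\sqrt{\log n})$. For strong signals, early stopping can then give a better estimate than the LASSO; see also [9]. The idea of a long, accurate transient comes from these papers. The argument of [8] keeps the trajectory on the true support. In the LASSO–LPNN the multiplier turns negative immediately and amplifies all hidden states, so a different argument is needed.

We follow the unmodified network from rest. We assume signal magnitudes in a fixed range, the exactly tuned radius, a small restricted isometry constant, and weak noise that is spread over many columns. With $\nu=\sigma\sqrt{\log(n/k)}$ for Gaussian noise, the results are as follows.

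1. The output approaches the true signal in time $O(\log(1/\nu))$, but it stays away from the LASSO solution until time $c/\nu$ (Theorems 2 and 3). Thus the lower bound grows as the measurements become cleaner.
2. If the solution is unique and the noise is sufficiently small, the network converges to it, and the total unsettled time is at most $C/\nu$ (Theorem 4). The constants $c$ and $C$ do not depend on the dimensions.
3. The matrix assumption holds with $Ck\log(n/k)$ random measurements, including the $\pm1$ matrices used in [3]. With one more logarithmic factor, the transient output improves on the squared error of the LASSO by a factor of order $\log(n/k)$ (Theorem 5).

To our knowledge, these are the first bounds on the settling time of this network.

Section 2 states the model and the assumptions. Section 3 locates the LASSO solution and analyzes the initial transient. Section 4 proves the bounds on the settling time. Section 5 treats random measurements, and Sect. 6 concludes.

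## 2 Background

### 2.1 LASSO–LPNN

Given $\Phi\in\mathbb R^{m\times n}$ and $r\in\mathbb R^m$, the LASSO problem is
$$\min_x\|r-\Phi x\|^2\quad\text{s.t.}\quad\|x\|_1\le\eta, \tag{1}$$
where $\|\cdot\|$ is the Euclidean norm. Let $s(u)=\max(-1,\min(1,u))$ and $T(u)=u-s(u)$, both acting componentwise. The network of [3] is
$$\dot u=g-\lambda s(u),\qquad \dot\lambda=\|x\|_1-\eta,\qquad x=T(u),\qquad g=2\Phi^{\mathrm T}(r-\Phi x). \tag{2}$$
The vector field is locally Lipschitz and has linear growth, so solutions are unique and exist for all time. We always start from rest: $u(0)=0$ and $\lambda(0)=0$.

### 2.2 Compressive sampling

The observation is $r=\Phi x^0+\xi$. Let $N(v)$ be the Euclidean norm of the $k$ entries of $v$ that are largest in magnitude. This is a norm, and it is monotone in the magnitudes of the entries. Its use for counting active neurons follows [6].

Fix $A\ge2$. Throughout Sects. 3 and 4 we assume the following.

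**(A1)** The support $S$ of $x^0$ has size $k$, with $1\le k\le n/2$. On $S$ we have $1/A\le|x_i^0|\le A$. The radius is $\eta=\|x^0\|_1$.

**(A2)** For all $2k$-sparse $v$, $(1-\delta)\|v\|^2\le\|\Phi v\|^2\le(1+\delta)\|v\|^2$.

**(A3)** There are $\sigma,\nu>0$ and a decomposition $\Phi^{\mathrm T}\xi=q+q'$ with
$$\|q\|\le A\sigma\sqrt k,\qquad q'_S=0,\qquad \|q'\|_\infty\le A\nu,\qquad N(\Phi^{\mathrm T}\xi)\ge\nu\sqrt k/A .$$

**(A4)** The numbers $\delta$, $\nu$ and $\sigma/\nu$ are at most a sufficiently small constant $\varepsilon_0(A)\le1/10$.

Section 5 verifies (A3) for Gaussian noise. The letters $c,C$ denote positive constants that depend only on $A$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. We write $z_\pm=\max(\pm z,0)$. Differential inequalities for locally Lipschitz functions are understood almost everywhere.

After changing the signs of some columns, we may assume $x_i^0=a_i>0$ on $S$. Put $h=x-x^0$. Then
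$$g=-2h+f,\qquad f=2\Phi^{\mathrm T}\xi-2(\Phi^{\mathrm T}\Phi-I)h .$$

Let $\tilde N(h)=N(h)+\|h\|_1/\sqrt k$. Split any vector $h$ into blocks of size $k$ in order of decreasing magnitude. The Euclidean norms of the blocks sum to at most $\tilde N(h)$. This standard device [10] gives
$$|v^{\mathrm T}h|\le N(v)\tilde N(h),\quad \|h\|\le\tilde N(h),\quad \|\Phi h\|\le\sqrt{1+\delta}\,\tilde N(h),\quad N\big((\Phi^{\mathrm T}\Phi-I)h\big)\le\delta\tilde N(h). \tag{3}$$
Since $N(\Phi^{\mathrm T}\xi)\le2A\nu\sqrt k$, we obtain
$$N(f)\le C\nu\sqrt k+2\delta\tilde N(h). \tag{4}$$

All solutions $x^\star$ of (1) have the same image $\Phi x^\star$, so the following definition is unambiguous.

**Definition 1** The network is *settled* at time $t$ if
$$\|\Phi(x(t)-x^\star)\|\le\tfrac12\|\Phi(x^0-x^\star)\|.$$
The *unsettled time* $T_u$ is the measure of the set of times at which this fails. The *settling time* $T_s\ge T_u$ is the supremum of that set.

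The tolerance is half of the statistical error of the LASSO, so it is a mild requirement on a solver for (1).

## 3 LASSO–LPNN from rest

### 3.1 Properties of LASSO

We first locate the point that the network is meant to reach. For Gaussian models the order of its error is well known [11]. We need the following deterministic version.

**Theorem 1** *Let $x^\star$ solve (1), and put $h^\star=x^\star-x^0$. Then*
$$\|h^\star\|\asymp\|\Phi h^\star\|\asymp\nu\sqrt k. \tag{5}$$
*Suppose also that $\nu\sqrt k\le c$. Then $x_i^\star\ge1/(2A)$ on $S$ and $\|x^\star\|_1=\eta$. Moreover, $2\Phi^{\mathrm T}(r-\Phi x^\star)=\lambda^\star s^\star$ with $s^\star\in\partial\|x^\star\|_1$, where*
$$\lambda^\star\asymp\nu,\qquad \|x^\star_{S^c}\|_1\le\tfrac23k\lambda^\star. \tag{6}$$

*Proof* Feasibility gives $\|h^\star_{S^c}\|_1\le\|h^\star_S\|_1$, so $\tilde N(h^\star)\le3N(h^\star)$. By (3),
$$(1-3\delta)N(h^\star)\le N(\Phi^{\mathrm T}\Phi h^\star)\le\sqrt{1+\delta}\,\|\Phi h^\star\|\le3(1+\delta)N(h^\star).$$
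Hence $N(h^\star)\asymp\|h^\star\|\asymp\|\Phi h^\star\|$.

The vector $h^\star$ maximizes $\Gamma(h)=2h^{\mathrm T}\Phi^{\mathrm T}\xi-\|\Phi h\|^2$ over feasible displacements. Let $b$ be the restriction of $\Phi^{\mathrm T}\xi$ to its $k$ largest entries in magnitude outside $S$. By (A3) and (A4), $\|b\|\asymp\nu\sqrt k$ and $\|\Phi_S^{\mathrm T}\xi\|\le\|b\|/5$. The displacement
$$h=\tfrac14\big(b-k^{-1}\|b\|_1\mathbf 1_S\big)$$
is feasible and $2k$-sparse. It satisfies $\|h\|^2\le\|b\|^2/8$ and $h^{\mathrm T}\Phi^{\mathrm T}\xi\ge\|b\|^2/5$, so $\Gamma(h)\ge\|b\|^2/4$. Therefore
$$ck\nu^2\le\Gamma(h^\star)\le C\nu\sqrt k\,\|h^\star\|-c\|h^\star\|^2,$$
which proves (5).

By (A3) we also have $\Gamma(h^\star)\le2A\sigma\sqrt k\|h^\star\|+2A\nu\|x^\star_{S^c}\|_1$. Since $\sigma/\nu$ is small, it follows that $\|x^\star_{S^c}\|_1\ge ck\nu$.

Now let $\nu\sqrt k$ be small. Then (5) gives $x_i^\star\ge1/(2A)$ on $S$, and feasibility gives $-\sum_Sh_i^\star\ge\|x^\star_{S^c}\|_1$. Averaging the Karush–Kuhn–Tucker (KKT) equation over $S$ yields
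$$\lambda^\star=-\frac2k\sum_{i\in S}h_i^\star+O(\sigma+\delta\nu).$$
Together with (5) and (A4), this proves (6). Since $\lambda^\star>0$, the constraint is active. □

### 3.2 Dynamics in a moving frame

The multiplier can be large and of either sign. We remove its effect by a change of variables.

Let $\psi(z)=\log z$ for $0<z\le1$ and $\psi(z)=z-1$ for $z\ge1$, so that $\psi'=1/s$. Let $G_\theta$ be the time-$\theta$ flow of the scalar field $s$. It is odd and $e^{\theta_+}$-Lipschitz, and $\psi(G_\theta z)=\psi(z)+\theta$ for $z>0$.

If $\dot\theta=F-\lambda$ and $v=G_{-\theta}(u_i)$, the chain rule gives
$$\dot v=D(\theta,v)\,g_i-F\,s(v),\qquad D(\theta,v)=\frac{s(v)}{s(G_\theta v)}=e^{(\psi(|v|)+\theta)_--\psi(|v|)_-}, \tag{7}$$
with $D(\theta,0)=e^{-\theta}$. The multiplier has cancelled.

We take the frames from ideal neurons that receive the actual multiplier $\lambda(t)$, but no noise or crosstalk. For $a\in[1/A,A]$, let
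$$\dot z=2(a-T(z))-\lambda s(z),\qquad z(0)=0 .$$
Then $z>0$ for $t>0$, and $z/t\to2a$ as $t\downarrow0$. The coordinate $\psi(z)$ obeys
$$\frac{d}{dt}\psi(z)=F_a(\psi(z))-\lambda,\qquad F_a(p)=2ae^{p_-}-2p_+ .$$
The function $F_a$ is decreasing.

Write $p(t)$ for this coordinate when $a=1$, and $p_i(t)$ when $a=a_i$. For $i\notin S$ we set $a_i=1$. Define
$$y=p_+,\qquad\omega=e^{p_-},\qquad w_i=G_{-p_i}(u_i),\qquad\zeta=w-\mathbf 1_S ,$$
and define $y_i,\omega_i$ from $p_i$ in the same way. The vector $\zeta$ measures the deviation from the ideal network.

**Lemma 1** *With $\Delta=A+2\log A$, we have $|p_i-p|\le\Delta$. Moreover,*
$$N(\zeta(t))\le C\,e^{C\int_0^t(1+y)}\Big(\sup_{0<\tau\le t,\ p(\tau)<0}N(f(\tau))+\int_0^tN(f)\Big). \tag{8}$$

*Proof* For $a,a'\in[1/A,A]$ and every real $p$, we have $F_a(p+\Delta)<F_{a'}(p)$. This is immediate if $p\ge0$ or $p+\Delta\le0$. In the remaining case it follows from $a'e^{|p|}\ge1+|p|-\log A$. Since $p_i-p\to\log a_i$ as $t\downarrow0$, the difference cannot leave $[-\Delta,\Delta]$.

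We next claim that
$$\frac d{dt}|\zeta_i|\le(\omega_i-1)\big[-2a_i(1-e^{-|\zeta_i|})+8e^{-|\zeta_i|}|f_i|\big]+2y_i|\zeta_i|+|f_i|. \tag{9}$$
Use (7) with $D=D(p_i,w_i)$ and $F=F_{a_i}(p_i)$. If $p_i\ge0$, then $D\le1$. Otherwise $D=\max(1,\omega_ie^{-(|w_i|-1)_+})$. In both cases
$$D\le1+(\omega_i-1)e^{-(|w_i|-1)_+}\le1+8(\omega_i-1)e^{-|\zeta_i|}.$$
This accounts for the terms of (9) that contain $f_i$. The remaining contribution is
$$\operatorname{sign}(\zeta_i)\big[2D(x_i^0-x_i)-Fs(w_i)\big].$$
There are five cases.

- If $p_i<0$ and $|w_i|\le1$, it equals $-2a_i\omega_i|\zeta_i|$.
- If $p_i<0$, $i\in S$ and $w_i>1$, it is at most $2a_i(D-\omega_i)\le-2a_i(\omega_i-1)(1-e^{-\zeta_i})$.
- In the other cases with $p_i<0$, it is at most $-2a_i\omega_i$.
- If $p_i\ge0$, $i\in S$ and $w_i>0$, it equals $\operatorname{sign}(\zeta_i)s(w_i)[F_{a_i}(p_i+\psi(w_i))-F_{a_i}(p_i)]\le0$.
- In the other cases with $p_i\ge0$, it is at most $-F|s(w_i)|\le2y_i|\zeta_i|$.

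This proves (9).

Put $\hat\omega=\omega\mathbf 1_{\{p<0\}}$. Since $\omega_i\asymp\omega$ and $y_i\le y+\Delta$, we obtain an inequality whose coefficients do not depend on $i$:
$$\frac d{dt}|\zeta_i|\le\hat\omega\big[-c(1-e^{-|\zeta_i|})+Ce^{-|\zeta_i|}|f_i|\big]+C(1+y)|\zeta_i|+C|f_i|. \tag{10}$$
With the same constants and a small $t_0>0$, solve
$$\dot\alpha_i=\hat\omega(-c\alpha_i+C|f_i|),\qquad \dot\beta_i=C(1+y)(\alpha_i+\beta_i)+C|f_i|,$$
from $\alpha_i(t_0)=0$ and $\beta_i(t_0)=|\zeta_i(t_0)|$. Then $\log(1+\alpha_i)+\beta_i$ is a supersolution of (10). Hence $|\zeta_i|\le\alpha_i+\beta_i$.

The function $\alpha_i$ is an integral of $|f_i|$ against a kernel that is independent of $i$, is supported in $\{p<0\}$, and has mass at most $C/c$. Thus $N(\alpha)$ is at most a constant times the supremum in (8). Gronwall's inequality then bounds $N(\beta)$.

Finally, as $t\downarrow0$, the ratio of $u_i$ to its ideal neuron tends to $\mathbf 1_{\{i\in S\}}+f_i(0)/(2a_i)$. For small $t$, $w_i$ is a 1-Lipschitz function of this ratio that fixes $[-1,1]$. So $\limsup_{t_0\downarrow0}N(\zeta(t_0))\le CN(f(0))$. Since $p<0$ near time zero, (8) follows. □

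The next lemma shows that one time unit brings the network into a bounded regime, whatever the dimensions.

**Lemma 2** *At time $1$,*
$$\lambda^2\le Ck,\qquad|p|\le C,\qquad N(\zeta)\le C(\delta+\nu)\sqrt k .$$

*Proof* **Deviation.** Consider an interval $(0,t]\subset(0,1]$ on which $N(\zeta)\le\sqrt k/4$. Such an interval exists by (4) and the end of the preceding proof.

Since $|x_i|\le y_i+|\zeta_i|$, we have $N(x)\le C\sqrt k(1+y)$. At least $3k/4$ indices of $S$ have $w_i\ge1/2$, and for these
$$x_i\ge(y-\Delta-1)_+ . \tag{11}$$
Put
$$P(t)=\int_0^t(k+\|x\|_1)=(k+\eta)t+\lambda(t).$$
It follows that $k(1+y)\le C\dot P$ and $\tilde N(x)+\tilde N(h)\le C\dot P/\sqrt k$. Also,
$$x^{\mathrm T}g\le\tfrac12\|\Phi x^0\|^2+2x^{\mathrm T}\Phi^{\mathrm T}\xi\le C\dot P .$$
From (2),
$$\frac12\frac d{dt}\big(\lambda^2+\|x\|^2\big)=x^{\mathrm T}g-\eta\lambda. \tag{12}$$
Since $\lambda\ge-\eta t$, integration gives $\lambda^2+\|x\|^2\le C(kt+|\lambda|+k^2t^2)$. Therefore
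$$|\lambda(t)|+\|x(t)\|+P(t)\le C(1+kt). \tag{13}$$
In particular, $\int_0^t(1+y)\le C$ and $\int_0^tN(f)\le C(\delta+\nu)\sqrt k$.

When $p<0$, a neuron outside $S$ can be active only if $|\zeta_i|>1$. There are fewer than $k$ such neurons. At these times $\tilde N(h)\le C\sqrt k$, and so $N(f)\le C(\delta+\nu)\sqrt k$.

Lemma 1 now gives $N(\zeta)\le C(\delta+\nu)\sqrt k<\sqrt k/4$. By continuity, all these bounds hold on $(0,1]$.

**Energy.** Define $E$ by
$$kE=\tfrac12\big(\lambda^2+\|x\|^2\big)-\sum_{i\in S}a_ip_i+C_0k .$$
By (11), we can choose $C_0$ so that $E\ge1$ and $\lambda^2/k+|p|\le CE$. It remains to bound $E(1)$. By (12),
$$k\dot E=x^{\mathrm T}g-\sum_{i\in S}a_iF_{a_i}(p_i)\le C\dot P-ck\omega .$$
Thus
$$E(t')+c\int_t^{t'}\omega\le E(t)+C\qquad(0<t<t'\le1). \tag{14}$$

On $[0,k^{-1/2}]$, (13) shows that the ideal neuron with $a=1$ satisfies $\dot z\ge2-C\sqrt k\,z$. Hence $z(k^{-1/2})\ge ck^{-1/2}$. With $\Lambda=\log(2k)$, (13) and (14) give $E\le C\Lambda$ on $[k^{-1/2},1]$.

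Let $I=[t,2t]\subset[k^{-1/2},1]$. By (13), $\int_Iy\le Ct$. For a large constant $L_0$, the set $I_0=\{\tau\in I:p(\tau)<L_0\}$ therefore has measure at least $t/2$. Put $\chi=(L_0-p)_+$. Then
$$\frac d{dt}(\lambda\chi)\ge-\eta\chi+\big(\lambda^2-\lambda F_1(p)\big)\mathbf 1_{I_0}.$$
On $I$ we have $|\lambda|\le C\sqrt{k\Lambda}$, $\chi\le C\Lambda$ and $\int_I\omega\le C\Lambda$. On $I_0$ we have $|F_1(p)|\le C\omega$. Integrating gives
$$\frac1k\int_{I_0}\lambda^2\le C\int_I\chi+C\Lambda^{3/2}k^{-1/2}\le C\int_I\chi+C .$$
On $I_0$ we also have $\|x\|^2\le N(x)\tilde N(x)\le C\dot P$, so that $E\le\lambda^2/(2k)+C(\chi+\dot P/k)$. Hence $\int_{I_0}E\le C\int_I\chi+C$.

Since $\chi\le L_0+\log\omega$, Jensen's inequality and (14) give $t^{-1}\int_I\chi\le L_0+\log(CE(t)/t)$. Using (14) once more,
$$E(2t)\le C+\frac2t\int_{I_0}E\le C\Big(\log E(t)+\frac1t\Big).$$
For a sufficiently large constant $C'$, the bound $E(t)\le C'/t$ thus implies $E(2t)\le C'/(2t)$. This bound holds at the smallest power of two that is at least $k^{-1/2}$, because $\Lambda\le C\sqrt k$. Induction gives $E(1)\le C'$. □

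## 4 Settling properties of LASSO–LPNN

There are two questions to answer: how long the network stays away from the optimum, and whether it eventually arrives. Both answers rest on the following description of the transient.

**Theorem 2** *Assume (A1)–(A4). For $1\le t\le c/\nu$, fewer than $k$ neurons outside $S$ are active, and*
$$\|x(t)-x^0\|^2+\lambda(t)^2\le Ck\big[e^{-ct}+\sigma^2+\nu^2(\delta+\nu t)^2\big]. \tag{15}$$

*Proof* **Coordinates.** For $i\in S$, put $\theta_i=p_i-a_i$, and in this proof abbreviate $F_{a_i}(p_i)$ to $F_i$. Let $\theta\in\mathbb R^S$ collect these $\theta_i$, and let $\bar\theta,\bar F$ be the averages over $S$. For $i\notin S$, use the frame $\theta_i=\bar\theta$, with $F_i=\bar F$. In all cases $\dot\theta_i=F_i-\lambda$. Put
$$v_i=G_{-\theta_i}(u_i),\qquad \rho_i=v_i-(1+a_i)\mathbf 1_{\{i\in S\}},\qquad D_i=D(\theta_i,v_i).$$
For $i\in S$ define
$$U_i(\vartheta)=\tfrac12(a_i+\vartheta)_+^2-a_i\vartheta-\tfrac12a_i^2 .$$
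This function equals $\vartheta^2/2$ for $\vartheta\ge-a_i$. It is positive away from zero and is at least $|\vartheta|/(2A)-1$.

By Lemma 2, at time $1$,
$$\tfrac12\lambda^2+\sum_SU_i(\theta_i)\le C_1k,\qquad\|\theta\|_\infty\le C_1,\qquad N(\rho)\le C(\delta+\nu)\sqrt k .$$
Fix $L=2A(2C_1+4)+2\Delta+A+1$. We work on an interval starting at time $1$ on which
$$\|\theta\|_\infty\le L,\qquad N(\rho)\le\varepsilon\sqrt k. \tag{16}$$
The small constant $\varepsilon<e^{-L}$ is chosen below. The constants in the estimates do not depend on it.

An active neuron outside $S$ has $|\rho_i|>e^{-L}$. The number $j$ of these neurons therefore satisfies
$$j<k,\qquad j\le CN(\rho)^2,\qquad\text{and also}\qquad\|x_{S^c}\|\le CN(\rho). \tag{17}$$

For $i\in S$ we have $|F_i|\le C|\theta_i|$ and $\theta_iF_i\le-c\theta_i^2$. On the strip $|\theta_i|\le L$, both $x_i$ and $D_i$ are Lipschitz functions of $(\theta_i,\rho_i)$. Moreover, $e^{-L}\le D_i\le e^L$, and $D_i=1$ when $|v_i|\ge1+L$. For $i\in S$, their values at $(0,0)$ are $a_i$ and $1$. In particular,
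$$\|h\|^2\le C\big(\|\theta\|^2+\|\rho_S\|^2\big)+\|x_{S^c}\|^2. \tag{18}$$

**Differential inequalities.** Define
$$V=\tfrac12\big(\lambda^2+\|x\|^2\big)-\sum_Sa_i\big(\theta_i+\rho_i+\tfrac12a_i\big).$$
For $i\in S$, its partial derivative in $\rho_i$ is $x_i/D_i-a_i=O(|\theta_i|+|\rho_i|)$. Hence
$$V=\tfrac12\lambda^2+\sum_SU_i(\theta_i)+\tfrac12\|x_{S^c}\|^2+O\big(\|\rho_S\|(\|\theta\|+\|\rho_S\|)\big). \tag{19}$$
By (7) and (12),
$$\dot V=\sum_S\big[(x_i-a_iD_i)g_i-a_iF_i(1-s(v_i))\big]+\sum_{S^c}x_ig_i .$$
When $\rho_i=f_i=0$, the bracket equals $-2\theta_i^2$ if $\theta_i\ge-a_i$, and $-2a_i^2\omega_i$ otherwise. Both values are at most $-c\theta_i^2$. The factors $x_i-a_iD_i$ and $2(a_i-x_i)$ are Lipschitz and vanish at $(0,0)$, and $0\le1-s(v_i)\le|\rho_i|$. With $\mathcal A=S\cup\operatorname{supp}x$, Young's inequality gives
$$\dot V\le-c\|\theta\|^2-\|x_{S^c}\|^2+C\|\rho_S\|^2+C\|f_{\mathcal A}\|^2. \tag{20}$$

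For $i\in S$, (7) reads $\dot\rho_i=\Psi_i(\theta_i,\rho_i)+D_if_i$, where
$$\Psi_i=2D_i(a_i-x_i)-F_is(v_i).$$
The function $\Psi_i$ is Lipschitz on the strip and vanishes when $\rho_i=0$. It equals $-2\rho_i$ on the square $|\theta_i|,|\rho_i|\le a_i/2$.

Thus $|\Psi_i(\theta_i,\rho_i)-\Psi_i(0,\rho_i)|$ vanishes on that square and is at most $C\min(|\theta_i|,|\rho_i|)$ elsewhere. So it is at most $C|\theta_i||\rho_i|$ everywhere. Also,
$$\rho_i\Psi_i(0,\rho_i)=2\rho_i\big(a_i-T(1+a_i+\rho_i)\big)\le-c\rho_i^2 .$$
Consequently,
$$\frac d{dt}\|\rho_S\|^2\le\big(-c+C\|\theta\|_\infty\big)\|\rho_S\|^2+C\|f_S\|^2, \tag{21}$$
$$\frac d{dt}|\rho_i|\le C\|\theta\|_\infty|\rho_i|+C|f_i|. \tag{22}$$
For $i\notin S$, (22) follows directly from (7), because $x_iv_i\ge0$.

Finally, let $\Omega=k\max_S(\theta_i-\bar\theta)^2$. We have $|\bar\theta|+|\bar F|\le C\|\theta\|/\sqrt k$ and $|\dot\lambda|\le\sqrt{2k}\|h\|$. These give
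$$(\theta_i-\bar\theta)(F_i-\bar F)\le-c(\theta_i-\bar\theta)^2+C\|\theta\|^2/k ,$$
and hence
$$\dot\Omega\le-c\,\Omega+C\|\theta\|^2,\qquad \frac d{dt}(\lambda\bar\theta)\le-\tfrac12\lambda^2+C\big(\|h\|^2+\|\theta\|^2\big). \tag{23}$$

**Lyapunov function.** Put
$$W=V+\kappa_1\|\rho_S\|^2+\kappa_2(\lambda\bar\theta+\Omega),\qquad Z=\lambda^2+k\|\theta\|_\infty^2+\|\rho_S\|^2+\|x_{S^c}\|^2 .$$
Note that $\Omega+\|\theta\|^2\asymp k\|\theta\|_\infty^2$. By (16), $\|\theta\|_\infty\|\rho_S\|^2\le\varepsilon Z$. Since $h$ is supported in $\mathcal A$ and $|\mathcal A|\le2k$, (A2) and (A3) give
$$\|f_{\mathcal A}\|^2\le C(k\sigma^2+j\nu^2+\delta^2Z).$$
Choose $\kappa_1$ large, and then $\kappa_2$, $\varepsilon$ and $\varepsilon_0$ small, in this order. From (17)–(21) and (23) we obtain $W\asymp Z$ and
$$\dot W\le-cW+C\big(k\sigma^2+\nu^2N(\rho)^2\big). \tag{24}$$
The same choices can be made to ensure that
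$$\Big|W-\tfrac12\lambda^2-\sum_SU_i(\theta_i)\Big|\le\tfrac14\lambda^2+k. \tag{25}$$

**Persistence of (16).** By (24) and (25),
$$W(t)\le W(1)+Ck\nu^2\le(2C_1+2)k .$$
Thus $\sum_SU_i\le(2C_1+3)k$, and some $i\in S$ has $|\theta_i|\le2A(2C_1+4)$. Any two components of $\theta$ differ by at most $2\Delta+A$. Hence $\|\theta\|_\infty\le L-1$.

Inequality (24) also gives $Z\le Ck(e^{-ct}+\nu^2)$. For $t\le1/\nu$, it follows that
$$\int_1^t\|\theta\|_\infty\le C,\qquad\int_1^tN(f)\le C\sqrt k(\delta+\nu t).$$
By (22),
$$N(\rho(t))\le C\sqrt k(\delta+\nu t). \tag{26}$$
This is less than $\varepsilon\sqrt k$ when $t\le c/\nu$, for small $c$ and $\varepsilon_0$. By continuity, (16) holds on the whole of $[1,c/\nu]$. Substituting (26) into (24) and integrating proves (15). □

The lower bound follows by comparing Theorems 1 and 2.

**Theorem 3** *Assume (A1)–(A4). There are constants $c_2,C_2>0$, depending only on $A$, such that for every solution $x^\star$ of (1) and all $t\in[C_2\log(1/\nu),\,c_2/\nu]$,*
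$$\|x(t)-x^\star\|\ge0.9\,\|x^0-x^\star\|,\qquad\|\Phi(x(t)-x^\star)\|\ge0.9\,\|\Phi(x^0-x^\star)\| .$$
*In particular, $T_s\ge T_u\ge c/\nu$.*

*Proof* Choose $C_2$ so that the exponential in (15) is at most $\nu^3$ on the stated interval. Since $h$ is $2k$-sparse,
$$\|h\|^2+\|\Phi h\|^2\le Ck\nu^2\big[\nu+(\sigma/\nu)^2+(\delta+c_2)^2\big].$$
For small $c_2$ and $\varepsilon_0$, (5) gives $\|h\|\le0.1\|h^\star\|$ and $\|\Phi h\|\le0.1\|\Phi h^\star\|$. The triangle inequality proves both estimates. For small $\varepsilon_0$, the interval has length at least $c_2/(2\nu)$. □

Multiplying $\xi$, $\sigma$ and $\nu$ by a common factor $\gamma\in(0,1]$ preserves (A1)–(A4). Given any large $t$, we may choose $\gamma$ so that $\nu=c_2/t$. Then $\|x(t)-x^\star\|\ge c\sqrt k/t$. So even for one fixed matrix and signal, no convergence rate faster than $1/t$ holds uniformly in the noise level.

We now show that the order in Theorem 3 is attained.

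**Theorem 4** *Fix an instance satisfying (A1)–(A4), and multiply $\xi,\sigma,\nu$ by $\gamma$. Suppose that (1) has a unique solution for all small $\gamma>0$. Then, for all sufficiently small $\gamma$, the state converges from rest to $(x^\star+s^\star,\lambda^\star)$, and*
$$\frac c\nu\le T_u\le\frac C\nu,\qquad\frac c\nu\le T_s\le\frac K\nu .$$
*Here $c,C$ depend only on $A$. The constant $K$ and the threshold on $\gamma$ may depend on the fixed instance.*

*Proof* In this proof $K$ denotes constants that may depend on the instance, but not on $\gamma$. For small $\gamma$, all of Theorem 1 applies. The KKT conditions then show that $h^\star$ and $\lambda^\star$ are proportional to $\gamma$, while $s^\star$ is fixed. Put
$$d=x-x^\star,\qquad\mu=\lambda-\lambda^\star,\qquad R^2=\|d\|^2+\mu^2,$$
$$X=\|\Phi d\|,\qquad B=\|x\|_1-s^{\star\mathrm T}x\ge0,\qquad Q=\eta-x^{\star\mathrm T}s(u)\ge0 .$$

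**An error bound.** The vector $s^\star$ lies in the row space of $\Phi$. Hence every $x$ with $X=B=0$ has $\|x\|_1=\eta$ and solves (1). By uniqueness, it equals $x^\star$.

The condition $B\le0$ is a finite system of linear inequalities. Hoffman's theorem [12] bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints, and the constant depends only on the coefficient matrix. Together with $B\le2\|d\|_1$, it gives
$$\|d\|\le K(X+B),\qquad\|d\|^2\le K(X^2+RB). \tag{27}$$

**Convergence.** We use the Bregman-type energy $V^\star=R^2/2+Q$, which is analogous to those used for the flows in [8]. Up to a constant, it equals $(\mu^2+\|x\|^2)/2-x^{\star\mathrm T}u$. Thus
$$\dot V^\star=d^{\mathrm T}\dot u+\mu\dot\lambda=-2X^2-\lambda^\star B-\lambda Q .$$
The last term may be positive, because $\lambda$ can be negative. We correct for it as follows.

Work in a region $R\le R_0<1/(2A)$, where $R_0$ is small and independent of $\gamma$. There all outputs on $S$ are positive. By (6),
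$$Q\le2\|x^\star_{S^c}\|_1\le\tfrac43k\lambda^\star .$$
The average $M=k^{-1}\sum_Sd_i$ satisfies
$$\dot M=\bar\mu-\mu,\qquad\bar\mu=-\frac2k(\Phi\mathbf 1_S)^{\mathrm T}\Phi d. \tag{28}$$
Since $\delta\le1/10$,
$$|\bar\mu|Q\le2\sqrt{\tfrac43(1+\delta)}\;X\sqrt{\lambda^\star Q}\le\tfrac78\big(2X^2+\lambda^\star Q\big).$$
Substituting $\lambda=\lambda^\star+\bar\mu-\dot M$ therefore gives
$$\frac d{dt}(V^\star-MQ)\le-\tfrac14X^2-\tfrac18\lambda^\star Q-\lambda^\star B-M\dot Q .$$

We have $\dot u=-2\Phi^{\mathrm T}\Phi d-\mu s(u)+\lambda^\star(s^\star-s(u))$. Hence
$$|\dot Q|\le\sum_{S^c}|x_i^\star||\dot u_i|\le K\nu R+\lambda^\star Q .$$
Also, $|\dot\mu|\le\|d\|_1$ and (28) give $\frac d{dt}(\mu M)\le K\|d\|^2-\mu^2/2$.

Define $Y=V^\star-MQ+\nu\mu M$. Then $V^\star/2\le Y\le2V^\star$, and
$$\dot Y\le-\tfrac14X^2-\big(\tfrac18-R\big)\lambda^\star Q-\lambda^\star B-\tfrac14\nu R^2+K\nu\|d\|^2 .$$
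For small $R_0$ and $\gamma$, (27) absorbs the last term. We conclude that
$$\dot Y\le-c\,(X^2+\nu B+\nu Y), \tag{29}$$
where $c$ depends only on $A$.

At $t_1=C_2\log(1/\nu)$, Theorems 1 and 2 give $R\le C\nu\sqrt k$. Hence $Y(t_1)\le Ck\nu$. Since $R^2\le4Y$, the trajectory never leaves the region $R\le R_0$ if $\gamma$ is small. From (29),
$$R(t)^2\le Ck\nu\,e^{-c\nu(t-t_1)},\qquad\int_{t_1}^\infty(X^2+\nu B)\le Ck\nu. \tag{30}$$
Thus $x\to x^\star$ and $\lambda\to\lambda^\star>0$. The equation $\dot u=-\lambda u+g+\lambda x$ then gives $u\to x^\star+s^\star$.

**Time bounds.** The lower bounds are Theorem 3. At an unsettled time, (5) gives $X^2\ge ck\nu^2$. By (30), $T_u\le t_1+C/\nu\le C/\nu$.

To bound $T_s$, integrate (28) against a fixed smooth bump of integral one, translated to $[t,t+1]$. Integration by parts and $|\dot\mu|\le\|d\|_1$ give
$$|\mu(t)|\le K\int_t^{t+1}\|d\| .$$
For $H\ge1$, (27), (30) and the Cauchy–Schwarz inequality now give
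$$\int_{t_1}^{t_1+H/\nu}R\le K\int_{t_1}^{t_1+2H/\nu}(X+B)\le K\sqrt H .$$
So $R(t_2)\le K\nu/\sqrt H$ at some time $t_2\in[t_1,t_1+H/\nu]$, with $K$ independent of $H$.

The nonzero entries of $x^\star_{S^c}$ are fixed multiples of $\nu$. For large $H$, independent of $\gamma$, the output $x(t_2)$ therefore has the signs of $x^\star$ on the support of $x^\star$. Then $Q(t_2)=0$, and (29) gives $R(t)\le2R(t_2)$ for all $t\ge t_2$. Enlarging $H$ if necessary, the network is settled at all these times. □

## 5 Random measurements

We apply the results to the kind of data used in [3], where the matrix has random signs and the nonzero signal entries are $\pm2$.

**Theorem 5** *Let $x^0$ and $\eta$ satisfy (A1). Let $\Phi$ have independent entries, either all uniform on $\{\pm m^{-1/2}\}$ or all $\mathcal N(0,1/m)$. Let $\xi\sim\mathcal N(0,\sigma^2I)$ be independent of $\Phi$. Put $\ell=\log(n/k)$, and assume*
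$$\ell\ge C,\qquad0<\sigma\sqrt\ell\le c,\qquad m\ge Ck\ell .$$
*With probability at least $1-3e^{-k}$, the network started from rest has the following properties.*

*(a) $T_s\ge T_u\ge c/(\sigma\sqrt\ell)$.*

*(b) Keep $\Phi$ and $\xi/\sigma$ fixed and let $\sigma$ decrease. For Gaussian $\Phi$ and all sufficiently small $\sigma$, the network converges to the LASSO solution, $T_u\asymp1/(\sigma\sqrt\ell)$, and $T_s=\Theta(1/\sigma)$ with instance-dependent constants. The same holds for the sign matrix whenever the solution is unique for small $\sigma$.*

*(c) If $m\ge Ck\ell^2$, then*
$$\|x(t)-x^0\|^2\le Ck\sigma^2\qquad\text{for}\quad C\log(1/\sigma)\le t\le\frac c{\sigma\ell},$$
*whereas every LASSO solution satisfies $\|x^\star-x^0\|^2\asymp k\sigma^2\ell$.*

*Proof* By [10, Theorem 9.2], (A2) holds with probability at least $1-e^{-k}$ when $m\ge C\delta^{-2}k\ell$. Take $\delta=\varepsilon_0$, or $\delta=\ell^{-1/2}$ in case (c). Condition on such a matrix and put $\nu=\sigma\sqrt\ell$.

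We verify (A3), after enlarging $A$ to an absolute constant if necessary. We use two facts from [13].

- An $L$-Lipschitz function of $\xi$ deviates from its mean by $L\sigma t$, in a given direction, with probability at most $e^{-t^2/2}$.
- The expected maximum of $J$ centered jointly Gaussian variables whose pairwise $L^2$ distances are at least $\sigma$ is at least $c\sigma\sqrt{\log J}$ (Sudakov's inequality).

For $0\le j\le k$, there are at most $e^{j\ell+k}$ sets $J\subset S^c$ of size $j$. For each of them, $\|\Phi_{S\cup J}^{\mathrm T}\xi\|$ is $\sqrt{1.1}$-Lipschitz in $\xi$ and has mean at most $\sigma\sqrt{2.2k}$. By a union bound, with probability at least $1-e^{-k}$,
$$\|\Phi_{S\cup J}^{\mathrm T}\xi\|^2\le C_3\big(k\sigma^2+|J|\nu^2\big)\qquad\text{for all }J\subset S^c\text{ with }|J|\le k, \tag{31}$$
where $C_3$ is absolute.

Let $J_0$ be the set of $i\notin S$ with $(\Phi^{\mathrm T}\xi)_i^2>2C_3\nu^2$. Applying (31) to subsets of $J_0$ gives $|J_0|\le k/\ell$. Let $q$ be the restriction of $\Phi^{\mathrm T}\xi$ to $S\cup J_0$, and let $q'$ be the remainder. The first three conditions of (A3) follow.

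For the last condition, take $k$ disjoint blocks of $\lfloor n/k\rfloor$ columns. By (A2) and Sudakov's inequality, the expected maximum of $\Phi^{\mathrm T}\xi$ on each block is at least $c\nu$. Hence $\mathbb E\,N(\Phi^{\mathrm T}\xi)\ge c\nu\sqrt k$. This function of $\xi$ is also $\sqrt{1.1}$-Lipschitz. It therefore exceeds half its mean except with probability $e^{-ck\ell}\le e^{-k}$.

Since $\sigma/\nu=\ell^{-1/2}$, (A4) holds. Part (a) is now Theorem 3. Part (c) follows from (5) and (15), because $\nu^2\delta^2=\sigma^2$ and $\nu^4t^2\le\sigma^2$ on the stated interval.

For (b), the columns of a Gaussian matrix are almost surely in general position. In that case the penalized LASSO has a unique solution for every observation and every positive penalty [14]. For small $\sigma$, Theorem 1 shows that all solutions of (1) solve the penalized problem with the same penalty $\lambda^\star>0$. Theorem 4 therefore applies. □

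## 6 Concluding remark

Local stability of the LASSO–LPNN cannot be strengthened to a settling guarantee that is uniform in the noise level. The obstruction occurs on ordinary compressive sampling instances. The LASSO solution uses columns outside the true support to fit the noise, and the hidden states of those columns approach the fixed threshold at a speed proportional to the noise. Until enough of them cross it, the network reports a better estimate than the one it was designed to compute.

The results concern the start from rest and the radius $\eta=\|x^0\|_1$. Reference [3] does not report its initial state or radius, and our constants are not optimized, so we make no numerical claim about its particular experiments. The upper bound needs a unique solution and an instance-dependent noise threshold. Whether it holds under (A1)–(A4) alone remains open.

## References

1. Zhang S, Constantinides AG (1992) Lagrange programming neural networks. IEEE Trans Circuits Syst II 39:441–452
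2. Rozell CJ, Johnson DH, Baraniuk RG, Olshausen BA (2008) Sparse coding via thresholding and local competition in neural circuits. Neural Comput 20:2526–2563
3. Wang H, Lee CM, Feng R, Leung CS (2017) An analog neural network approach for the least absolute shrinkage and selection operator problem. Neural Comput Appl. doi:10.1007/s00521-017-2863-5
4. Feng R, Leung CS, Constantinides AG, Zeng WJ (2017) Lagrange programming neural network for nondifferentiable optimization problems in sparse approximation. IEEE Trans Neural Netw Learn Syst 28:2395–2407
5. Wang H, Feng R, Leung CS, Sum J, Constantinides AG (2023) A globally stable LPNN model for sparse approximation. IEEE Trans Neural Netw Learn Syst 34:5218–5226
6. Balavoine A, Rozell CJ, Romberg J (2013) Convergence speed of a dynamical system for sparse recovery. IEEE Trans Signal Process 61:4259–4269
7. Wu L, Che Y, Tan WGY, Iliakis E, Braatz RD, Drgoňa J (2026) Fixed-time-stable ODE representation of Lasso. arXiv:2604.02069
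8. Osher S, Ruan F, Xiong J, Yao Y, Yin W (2016) Sparse recovery via differential inclusions. Appl Comput Harmon Anal 41:436–469
9. Vaškevičius T, Kanade V, Rebeschini P (2019) Implicit regularization for optimal sparse recovery. In: Advances in Neural Information Processing Systems 32
10. Foucart S, Rauhut H (2013) A mathematical introduction to compressive sensing. Birkhäuser, New York
11. Oymak S, Thrampoulidis C, Hassibi B (2013) The squared-error of generalized LASSO: a precise analysis. In: Proceedings of the 51st Allerton Conference
12. Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. J Res Natl Bur Stand 49:263–265
13. Boucheron S, Lugosi G, Massart P (2013) Concentration inequalities. Oxford University Press, Oxford
14. Tibshirani RJ (2013) The lasso problem and uniqueness. Electron J Stat 7:1456–1490
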